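# Efficient robust estimation of autoregressions: breakdown point 1/2 and a bias bound independent of the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

One outlier in an autoregression of order $p$ spoils $p+1$ regression equations, so robust regression methods are guaranteed to withstand only a fraction $1/(2p+2)$ of outliers. We show that this loss can be avoided. The proposed two-step minimum replacement (2S-MR) estimator alters as few observations as are needed to pass a set of diagnostic checks, and then solves the Yule–Walker equations. We consider stationary autoregressions with independent, identically distributed innovations whose standardized tails and density obey known bounds, and we allow outliers at arbitrary, data-dependent positions. For every fixed order, 2S-MR has breakdown point 1/2 for the mean, the variance, and the innovation variance, and it is asymptotically efficient for clean Gaussian data. Its maximum asymptotic bias, measured by a Hellinger distance between spectral densities, has a bound that depends neither on the order nor on the coefficients. Under contamination $\varepsilon$, this bound has the minimax order $\varepsilon^{1-2/\nu}$ for innovations with $\nu>2$ bounded moments and $\varepsilon\log(1/\varepsilon)$ for sub-Gaussian innovations. The same upper bounds hold for the coefficient vector if the ratio of the extremes of the spectral density has a known bound. Given spectral bounds and additional moments, a convex variant satisfies a finite-sample bound in which the order may grow as a power of the sample size.

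*Keywords:* asymptotic efficiency, autoregression, breakdown point, maximum bias

*JEL classification:* C13, C22

## 1 Introduction

In cross-sectional regression, protection against outliers need not cost any asymptotic efficiency. Gervini and Yohai (2002) and Čížek (2007) construct estimators that have breakdown point 1/2 and behave as least squares for Gaussian data. Both compare the distribution of residuals with a reference distribution and intervene only to the extent that the two disagree. Much of the motivation for such methods comes from macroeconomic and financial time series, and Čížek (2007, 2008) accordingly develops two-step least weighted squares for dependent data.

The protection weakens, however, once lagged variables enter the model. In an autoregression of order $p$, a wrong value appears once as a response and $p$ times as a regressor. A regression method with breakdown point 1/2 is thus guaranteed to resist only a fraction $1/(2p+2)$ of wrong values, which is less than 4% for twelve monthly lags. This limitation is discussed by Rousseeuw and Leroy (1987, Section 7.2) and Raymaekers and Rousseeuw (2023). Čížek (2007, Section 4) points it out as well and restricts his breakdown theorem to independent observations.

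Several remedies exist. Robust filters (Martin and Thomson, 1982) and bounded innovation propagation (Muler et al., 2009) limit the spread of an outlier to later residuals. Ma and Genton (2000) estimate each autocovariance separately with breakdown point 1/4, but errors of order $\varepsilon$ at each of $p$ lags guarantee only an error of order $\varepsilon\sqrt p$ for the whole vector. Genton and Lucas (2003, 2005) obtain breakdown point 1/2 for deepest regression in the first-order model under a specific outlier scheme. Bhatia et al. (2016) analyze hard thresholding for a fraction of outliers that decreases with the order. To our knowledge, it has remained open whether robustness against arbitrary replacements must deteriorate as lags are added.

We show that it need not. The proposed two-step minimum replacement (2S-MR) estimator applies the comparison with a reference distribution to all linear filters of the series at once, and it modifies time points instead of regression equations. For stationary autoregressions with independent innovations satisfying known tail and density bounds, we prove that (i) it is asymptotically equivalent to least squares for clean data; (ii) it has breakdown point 1/2 for the mean, variance, and innovation variance at every order; and (iii) its maximum asymptotic bias for the spectral density has a bound free of the order. Over classes of innovations defined by moment conditions, this bound cannot be improved beyond a constant even for $p=0$. In this sense, an autoregression of any order is no more sensitive to outliers than an independent sample.

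The construction draws on minimum distance estimation (Donoho and Liu, 1988), on the idea of adequate approximation (Davies, 1995), and on resilience (Steinhardt et al., 2018; Zhu et al., 2022). Its convex variant uses the sum-of-squares moment certificates of Kothari et al. (2018) and Hopkins and Li (2018). Applied to vectors of lagged values, arguments for replaced observations face a contamination level of $(p+1)\varepsilon$. The two steps that remove the factor $p+1$ are the comparison of innovation variances in Theorem 4.1 and the autocovariance inequality in Theorem 4.2.

Sections 2 and 3 describe the model and the estimator. Deterministic properties are given in Section 4, asymptotic ones in Section 5, and the convex variant in Section 6. The appendices contain the proofs.

## 2 Autoregression and robust estimation

Let $x=(x_1,\dots,x_n)$ be a segment of the stationary process

$$x_t-\mu=\sum_{j=1}^p\phi_j(x_{t-j}-\mu)+e_t,\qquad \mathsf Ee_t=0,\quad \mathsf Ee_t^2=\sigma^2>0,\tag{1}$$

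where $P_\phi(\zeta)=1-\sum_j\phi_j\zeta^j$ has no zeros in $|\zeta|\le1$. We write $\theta=(\mu,\phi,\sigma)$ and denote the true value by $\theta^0$. Integrals without limits are averages over $\lambda\in[-\pi,\pi]$. The spectral density and the variance are

$$f_\theta(\lambda)=\sigma^2/|P_\phi(e^{i\lambda})|^2,\qquad s^2=\int f_\theta .$$

The parameter space is $\Theta_\Lambda=\{\theta:\max f_\theta/\min f_\theta<\Lambda\}$ for a given $\Lambda\in(1,\infty]$. The choice $\Lambda=\infty$ imposes only stationarity.

We observe a series $y\in\mathcal N_\varepsilon(x)$, the set of vectors differing from $x$ in at most $\varepsilon n$ positions. Positions and values of the outliers may depend on all of $x$. Isolated, periodic, and patchy outliers are therefore all covered.

The coefficients of a stationary model are bounded, and outliers often drive their estimates to zero. Boundedness of $\hat\phi$ is thus not a useful criterion of breakdown (Genton and Lucas, 2003). We use instead

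$$D(\theta',\theta)=\Big|\log\frac{\sigma'}{\sigma}\Big|+\Big|\log\frac{s'}{s}\Big|+\frac{|\mu'-\mu|}{s}.$$

An estimator $\hat\theta$ *resists* the fraction $\varepsilon$ if there is one constant $C$ such that

$$\mathsf P\Big\{\sup_{y\in\mathcal N_\varepsilon(x)}D(\hat\theta(y),\theta^0)\le C\Big\}\to1\quad\text{for every }\theta^0\in\Theta_\Lambda .$$

Its *breakdown point* is the supremum of the fractions it resists.

The partial autocorrelations $\pi_1,\dots,\pi_p$ parametrize the stationarity region homeomorphically by $(-1,1)^p$ (Barndorff-Nielsen and Schou, 1973), and $\sigma^2/s^2=\prod_k(1-\pi_k^2)$. Hence, a bound on $D$ confines $\hat\theta$ to a compact subset of $\Theta_\infty$. It also keeps $1-R^2=\sigma^2/s^2$ within a constant factor of its true value. For $\Lambda=\infty$ and $p\ge1$, outliers can then neither produce an exact fit nor force $\hat\phi$ to one value irrespective of $\phi^0$.

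To measure accuracy, we use the relative Hellinger distance

$$d(\theta',\theta)=\frac{\{\int(\sqrt{f_{\theta'}}-\sqrt{f_\theta})^2\}^{1/2}}{s'+s}\in[0,1].$$

The *maximum asymptotic bias* $B(\varepsilon)$ at a given process is the infimum of all $b$ for which

$$\mathsf P\Big\{\sup_{y\in\mathcal N_\varepsilon(x)}d(\hat\theta(y),\theta^0)>b\Big\}\to0 .$$

An example shows the difficulty with trimming equations. Let $\mu=0$ be known, let $p\ge2$ be a power of two, and add $T$ to every $(p+1)$th observation. Consider least trimmed squares with 50% trimming over a bounded set of coefficients containing zero, and let $T\to\infty$ for a fixed large $n$. The criterion stays bounded at $\phi=0$. Each coefficient that stays away from zero makes about $n/(p+1)$ residuals diverge. Thus, every limit of the estimates has at least $p/2$ zero coefficients.

Now take $\phi^0_j=\pm(8p)^{-1/2}$ with the Rudin–Shapiro signs, for which $|\sum_j\pm\zeta^j|\le\sqrt{2p}$ on the unit circle. Then $\max f_{\theta^0}/\min f_{\theta^0}\le9$, yet the limiting Euclidean error is at least 1/4. Corollary 5.3 below bounds the asymptotic error of 2S-MR with $\Lambda=10$ in the Gaussian version of this example by $O(p^{-1}\log p)$.

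## 3 Two-step minimum replacement

Time indices of a vector $z\in\mathbb R^n$ are taken modulo $n$. Let $\bar z$ be its mean, $\tilde z=z-\bar z$, and

$$|z|_q=\Big(\frac1n\sum_t|z_t|^q\Big)^{1/q},\qquad\gamma_z(k)=\frac1n\sum_t\tilde z_t\tilde z_{t+k},\qquad s_z^2=\gamma_z(0).$$

Fix an integer $L$ with $p\le L<n/2$. A *filter* is a vector $a=(a_k)_{|k|\le L}$, acting by $(a*z)_t=\sum_ka_kz_{t-k}$. Its Euclidean norm is $\|a\|$, and we put

$$\|a\|_z^2=|a*\tilde z|_2^2=\sum_{j,k}a_ja_k\gamma_z(j-k).$$

The ordered squares of the values $(a*\tilde z)_t$ are denoted $r^2_{[1]}(a,z)\le\dots\le r^2_{[n]}(a,z)$.

Suppose that $\|a\|_z>0$ for all $a\ne0$. The Yule–Walker equations based on $\gamma_z$ then have a unique solution $\phi_z$, which lies in the stationarity region. Define the residuals $u_t(z)=\tilde z_t-\sum_j\phi_{z,j}\tilde z_{t-j}$, their scale $\sigma_z=|u(z)|_2$, and $\theta(z)=(\bar z,\phi_z,\sigma_z)$. The model $\theta(z)$ reproduces $\gamma_z(0),\dots,\gamma_z(p)$ (Brockwell and Davis, 1991, Section 8.1).

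Let $\kappa>0$ and let $w:[0,1]\to[0,\infty)$ be nondecreasing with $w(0+)=0$. We call such a series $z$ *admissible*, and write $z\in\mathcal Z_n$, if $\theta(z)\in\Theta_\Lambda$ and the following three checks are passed.

**C1** For every filter $a$ and $j=1,\dots,n$,
$$\frac1n\sum_{i>n-j}r^2_{[i]}(a,z)\le\{w(j/n)+1/L\}\,\|a\|_z^2 .$$

**C2** For every filter $a\neq0$ and every interval $I$ of length $|I|$,
$$\frac1n\#\{t:(a*z)_t\in I\}\le\kappa|I|/\|a\|_z+1/L .$$

**C3** For $k=1,\dots,L$, $\ |\gamma_{u(z)}(k)|\le\sigma_z^2/L^2$.

Check C1 limits the share of the largest squares in every filtered series, C2 excludes clustering, and C3 requires nearly uncorrelated residuals. The 2S-MR estimator is

$$\hat\theta(y)=\theta(\hat z),\qquad\hat z\in\operatorname*{argmin}_{z\in\mathcal Z_n}\#\{t:z_t\ne y_t\}.\tag{2}$$

The minimum exists whenever $\mathcal Z_n$ is nonempty, which holds for large $n$ under the assumptions of Section 5. Our results apply to every minimizer. The set of minimizers is location and scale equivariant.

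For the Gaussian reference model, we take

$$\kappa=(2\pi)^{-1/2},\qquad w(u)=\int_{1-u}^1F_\chi^{-1}(t)\,dt\ \sim\ 2u\log(1/u)\quad(u\to0),\tag{3}$$

where $F_\chi$ is the $\chi^2_1$ distribution function. Then C1 compares ordered squares with $\chi^2_1$ quantiles, as the quantile weights of Čížek (2007) do for a single vector of residuals. Larger $w$ and $\kappa$ admit other innovation distributions.

## 4 Fundamental properties of 2S-MR

The results of this section are deterministic. They assume only that the clean series is admissible.

**Theorem 4.1** *Let $\varepsilon<1/2$. There are constants $C$ and $L_0$, depending only on $p,\varepsilon,\kappa$, such that for all $L\ge L_0$, $x\in\mathcal Z_n$, and $y\in\mathcal N_\varepsilon(x)$,*

$$D(\hat\theta(y),\theta(x))\le C .$$

*If $\varepsilon<1/4$, the autocorrelations $\hat\rho(k)$ of $\hat\theta(y)$ and $\rho_x(k)$ of $\theta(x)$ also satisfy*

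$$\frac1{C'}\le\frac{1\pm\hat\rho(k)}{1\pm\rho_x(k)}\le C',\qquad k=1,\dots,p,$$

*where $C'$ depends only on $\varepsilon$ and $\kappa$.*

The theorem applies even if every equation (1) contains an outlier. The reason is that a linear recursion of order $p$ implies a linear relation among any $p+1$ of its terms, whether consecutive or not. The stronger restriction in the second claim cannot be removed. A centered Gaussian first-order autoregression $x_t$ and the series $(-1)^tx_t$ have opposite coefficients, and for $\varepsilon>1/4$ they have a common contaminated version.

The second property explains why the bias does not accumulate over lags. For a symmetric filter, $a_{-k}=a_k$, we have the identity

$$\sum_ka_k\{\gamma_z(k)-\gamma_x(k)\}=\frac1n\sum_{t:\,z_t\ne x_t}(z_t-x_t)\{(a*\tilde z)_t+(a*\tilde x)_t\}.\tag{4}$$

However long the filter is, the right-hand side involves only the altered time points. If both series pass C1, both factors in the sum are small on these points.

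**Theorem 4.2** *If $x,z\in\mathcal Z_n$ differ in at most $un$ positions, $u<1$, then for every symmetric filter $a$,*

$$\Big|\sum_ka_k\{\gamma_z(k)-\gamma_x(k)\}\Big|\le\frac{w(u)+1/L}{1-u}\,(s_x+s_z)(\|a\|_x+\|a\|_z).$$

## 5 Asymptotics of 2S-MR

In this section, $p$ and $\theta^0$ are arbitrary but fixed, and $n\to\infty$.

### 5.1 Assumptions

**Assumption A**

**A1** Model (1) holds with $\theta^0\in\Theta_\Lambda$. The innovations are independent and identically distributed and have a finite moment of some order greater than two.

**A2** Every variable $U=\sum_jc_je_j/\sigma$ with $\sum_jc_j^2=1$ has a density bounded by $\kappa$. The quantile function $G_U^{-1}$ of $U^2$ satisfies $\int_{1-u}^1G_U^{-1}(t)dt\le w(u)$ for all $u\in[0,1]$.

**A3** $L=L_n\to\infty$ and $L_n\le\sqrt{\log n}$.

Gaussian innovations satisfy A2 with (3). More generally, let $\mathcal P_\nu(K)$, $2<\nu<\infty$, be the class of innovation distributions for which both the density and the $L^\nu$ norm of $e_t/\sigma$ are at most $K$. Let $\mathcal P_\infty(K)$ be the sub-Gaussian class, in which the density is at most $K$ and the $L^q$ norm is at most $K\sqrt q$ for every $q\ge2$.

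If independent variables have densities bounded by $K$, their linear combinations with coefficients of unit Euclidean norm have densities bounded by $\sqrt2K$ (Rudelson and Vershynin, 2015, Theorem 1.2). Symmetrization and Khintchine's inequality bound the $L^\nu$ norm of $U$ by $2K\sqrt\nu$. In the sub-Gaussian class, its $L^q$ norms are at most $CK\sqrt q$. By Hölder's inequality, A2 therefore holds throughout these classes with

$$\kappa=\sqrt2K,\qquad w(u)=\begin{cases}4\nu K^2u^{1-2/\nu},&\nu<\infty,\\ C_0K^2u\log(e/u),&\nu=\infty,\end{cases}\tag{5}$$

where $C_0$ is an absolute constant. Neither symmetry nor unimodality is required.

### 5.2 Efficiency and breakdown point

**Theorem 5.1** *Let Assumption A hold. Then $\mathsf P(x\in\mathcal Z_n)\to1$. For clean data, 2S-MR thus equals the Yule–Walker estimator $\theta(x)$ with probability tending to one, and*

$$\sqrt n(\hat\phi-\phi^0)\xrightarrow{\mathcal L}N(0,\sigma^2\Gamma_p^{-1}),$$

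*where $\Gamma_p$ is the covariance matrix of $p$ consecutive observations. It is asymptotically efficient for Gaussian innovations. Its breakdown point is 1/2 for every $p$, and no estimator has a larger one.*

Efficiency at another innovation distribution can be obtained as well. Given any $\sqrt n$-consistent estimator $T_n$ of $\phi^0$, report $T_n(y)$ if $\|T_n(y)-\hat\phi\|\le1/L$ and report $\hat\phi$ otherwise. For clean data, this returns $T_n$ with probability tending to one. Under contamination, it moves an estimate lying in a compact set by $o(1)$, which changes neither the breakdown point nor the asymptotic bias.

### 5.3 Maximum bias

The following theorem is our main result.

**Theorem 5.2** *Let Assumption A hold and $0<\varepsilon<1/2$. For every order $p$ and every $\theta^0\in\Theta_\Lambda$, including the case $\Lambda=\infty$, the maximum asymptotic bias of 2S-MR satisfies*

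$$B(\varepsilon)\le b(\varepsilon):=\frac{\sqrt2\,w(2\varepsilon)}{1-2\varepsilon}.$$

The bound involves neither $p$ nor the distance of $\theta^0$ from a unit root, although the sample size needed to approach it may depend on both. It is informative for small $\varepsilon$, whereas Theorem 5.1 covers all $\varepsilon<1/2$. Under a bound on the spectral ratio, it carries over to the coefficients.

**Corollary 5.3** *If in addition $\Lambda<\infty$ and $b(\varepsilon)\le1/2$, then with probability tending to one, for all $y\in\mathcal N_\varepsilon(x)$,*

$$\|\hat\phi-\phi^0\|\le4\Lambda\,b(\varepsilon),\qquad|\log(\hat\sigma/\sigma^0)|\le3\sqrt\Lambda\,b(\varepsilon).$$

To assess these bounds, put $\delta_\nu(\varepsilon)=\varepsilon^{1-2/\nu}$ for $\nu<\infty$ and $\delta_\infty(\varepsilon)=\varepsilon\log(1/\varepsilon)$.

**Theorem 5.4** *Let $0<\varepsilon\le1/4$.*

*(i) Let $\nu\in(2,\infty]$, and let $K$ exceed a constant depending only on $\nu$. There are $c,C>0$, depending only on $\nu$ and $K$, such that for every $p\ge0$,*

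$$c\,\delta_\nu(\varepsilon)\le\inf\sup B(\varepsilon)\le C\,\delta_\nu(\varepsilon).$$

*The infimum is over all estimators, and the supremum is over $\theta^0\in\Theta_\Lambda$ and independent, identically distributed innovations from $\mathcal P_\nu(K)$. The upper bound is attained by 2S-MR with (5).*

*(ii) Let $p\ge1$ and let the innovations be standard normal. For every estimator, one of the values $\phi^0=0$ and $\phi^0=(\varepsilon,0,\dots,0)$ satisfies*

$$\limsup_{n\to\infty}\mathsf P\Big\{\sup_{y\in\mathcal N_\varepsilon(x)}\|\hat\phi(y)-\phi^0\|\ge\varepsilon/2\Big\}\ge1/2 .$$

The lower bound in (i) arises already from estimating the variance of an independent sample. Estimating $p$ coefficients in addition thus costs only a constant factor in spectral bias. For exactly Gaussian innovations, Corollary 5.3 and (ii) leave a gap of a factor $\log(1/\varepsilon)$, which we have not closed.

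## 6 Finite-sample properties of a convex variant

Problem (2) is combinatorial. If bounds $0<m\le f_{\theta^0}\le M$ are known, identity (4) also leads to a convex procedure. Fix an even $\nu\ge4$ and use filters with $L=p$.

Let $\mathcal L$ be the set of linear functionals $\ell$ on forms (homogeneous polynomials) of degree $\nu$ in $a\in\mathbb R^{2p+1}$ such that $\ell(\|a\|^\nu)=1$ and $\ell(h^2)\ge0$ for all forms $h$ of degree $\nu/2$. Define

$$N(v)=\max_{\ell\in\mathcal L}\Big\{\frac1n\sum_t\ell\big((a*v)_t^\nu\big)\Big\}^{1/\nu}.$$

This is a seminorm (Appendix C). It is evaluated by a semidefinite program whose size is polynomial in $p$ for fixed $\nu$. With $R=4K\sqrt{\nu M}$, the two steps become the convex problems

$$\hat z\in\operatorname{argmin}\{|y-z|_1:\ N(\tilde z)\le R\},\tag{6}$$

$$\hat\phi\in\operatorname{argmin}\Big\{\sum_{k=1}^p\Big(\gamma_{\hat z}(k)-\sum_{j=1}^p\phi_j\gamma_{\hat z}(k-j)\Big)^2:\ \max_{|\zeta|=1}|P_\phi(\zeta)|^2\le M/m\Big\}.\tag{7}$$

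Neither step uses $\varepsilon$.

**Theorem 6.1** *Let (1) hold with $p\ge1$, $m\le f_{\theta^0}\le M$, and independent, identically distributed innovations satisfying $\mathsf E|e_t/\sigma|^{2\nu}\le K^{2\nu}$. There is a constant $C$, depending only on $\nu$, $K$, and $M/m$, with the following property. For every $\alpha\in(0,1)$, with probability at least $1-\alpha-Cp^{\nu+1}/n$, the estimator (6)–(7) satisfies*

$$\|\hat\phi-\phi^0\|\le C\Big(\varepsilon^{1-2/\nu}+\sqrt{\frac p{\alpha n}}\Big)$$

*simultaneously for all $\varepsilon\le1/4$ and $y\in\mathcal N_\varepsilon(x)$.*

No relation between $p$ and $\varepsilon$ is needed. In particular, $p\varepsilon$ may tend to infinity, so that every regression equation contains many outliers.

## 7 Conclusion

The propagation of outliers through lags is a weakness of methods that treat regression equations as observations. For stationary autoregressions with known bounds on the innovation distribution, replacing time points gives Gaussian efficiency, breakdown point 1/2 for the mean and the two variances, and a bound on the spectral bias that is free of the order. Open questions are whether the logarithmic factor can be removed for Gaussian innovations, and whether comparable results hold without prior bounds on the innovation distribution.

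## A Proofs of the fundamental properties

*Proof of Theorem 4.1:* The series $x$ is a candidate in (2). Hence, $z=\hat z$ differs from $y$ in at most $\varepsilon n$ positions and agrees with $x$ in at least $\eta n$ positions, where $\eta=1-2\varepsilon$. From now on, we use only this agreement and the admissibility of both series. The roles of $x$ and $z$ can therefore be interchanged.

First, suppose that a filter $a\neq0$ satisfies $(a*x)_t=(a*z)_t$ for at least $\beta n$ indices, and that $L\ge4/\beta$. By Chebyshev's inequality, at most $\beta n/2$ values of $a*z$ are farther than $\sqrt{2/\beta}\,\|a\|_z$ from their mean. An interval of length $2\sqrt{2/\beta}\,\|a\|_z$ thus contains at least $\beta n/2$ values of $a*x$. Check C2 for $x$ gives

$$\frac\beta2\le2\kappa\sqrt{2/\beta}\,\frac{\|a\|_z}{\|a\|_x}+\frac\beta4,\qquad\text{so that}\qquad\|a\|_x\le12\kappa\beta^{-3/2}\|a\|_z.\tag{8}$$

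Applying (8) to the identity filter shows that $s_x/s_z$ and $s_z/s_x$ are at most $12\kappa\eta^{-3/2}$. At the positions of agreement, $\bar z-\bar x=\tilde x_t-\tilde z_t$, and hence $\sqrt\eta\,|\bar z-\bar x|\le s_x+s_z$.

If $\varepsilon<1/4$, then $x_t\pm x_{t-k}=z_t\pm z_{t-k}$ for at least $(1-4\varepsilon)n$ indices. The corresponding filter has $\|a\|_x^2=2s_x^2\{1\pm\rho_x(k)\}$. Thus, (8) proves the claim about autocorrelations.

It remains to compare $\sigma_x$ and $\sigma_z$. Let $h=\lceil2(p+1)/\eta\rceil$. The $n$ circular windows $\{t-h+1,\dots,t\}$ contain on average at least $\eta h$ positions of agreement. If a fraction $q$ of them contains at least $p+1$ such positions, then $\eta h\le qh+p$, so $q\ge\eta/2$. By the pigeonhole principle, there is a set $J\subset\{0,\dots,h-1\}$ with $p+1$ elements such that

$$x_{t-j}=z_{t-j}\ \text{ for all }j\in J$$

holds for at least $\beta n$ indices $t$, where $\beta=\eta/\{2\binom h{p+1}\}$. Take $L_0\ge\max(2h,4/\beta)$.

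Identify filters supported on $\{0,\dots,h-1\}$ with polynomials of degree less than $h$. In this $h$-dimensional space, the polynomials $P_{\phi_z}c$ with $\deg c<h-p$ form a subspace of dimension $h-p$. Those supported on $J$ form a subspace of dimension $p+1$. The two subspaces therefore share an element $a=P_{\phi_z}c$ with $\|a\|=1$, and (8) applies to this $a$.

The zeros of $P_{\phi_z}$ lie outside the unit disc. The Taylor coefficients of $1/P_{\phi_z}$ are thus bounded in absolute value by those of $(1-\zeta)^{-p}$. Since $c=a/P_{\phi_z}$ has degree less than $h$, it follows that $\sum_j|c_j|\le C_1$ for a constant $C_1=C_1(p,h)$. Consequently,

$$\|a\|_z=|c*u(z)|_2\le C_1\sigma_z .$$

On the other hand, C3 for $x$ gives $|a*u(x)|_2^2\ge\sigma_x^2(1-h/L^2)\ge\sigma_x^2/4$. The series $a*u(x)$ results from applying the filter $P_{\phi_x}$ to $a*\tilde x$, and the absolute coefficients of $P_{\phi_x}$ sum to at most $2^p$. Hence $\sigma_x\le2^{p+1}\|a\|_x$. Together with (8),

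$$\sigma_x\le2^{p+1}\cdot12\kappa\beta^{-3/2}C_1\,\sigma_z .$$

Interchanging $x$ and $z$ completes the proof. $\square$

*Proof of Theorem 4.2:* The map $v\mapsto a*v$ is given by a symmetric circulant matrix $A$. Therefore,

$$n\sum_ka_k\{\gamma_z(k)-\gamma_x(k)\}=\tilde z^\top A\tilde z-\tilde x^\top A\tilde x=(\tilde z-\tilde x)^\top A(\tilde z+\tilde x).$$

The entries of $A(\tilde z+\tilde x)$ sum to zero, so $\tilde z-\tilde x$ can be replaced by $z-x$. This proves (4).

Let $S=\{t:z_t\ne x_t\}$ and $w'=w(u)+1/L$. By C1 for both series,

$$|1_S\cdot A(\tilde z+\tilde x)|_2\le\sqrt{w'}\,(\|a\|_z+\|a\|_x).$$

Since $z-x$ vanishes outside $S$, we have $|\bar z-\bar x|\le\sqrt u\,|z-x|_2$. Check C1 for the identity filter then gives

$$|z-x|_2\le\sqrt{w'}(s_z+s_x)+\sqrt u\,|\bar z-\bar x|\le\sqrt{w'}(s_z+s_x)+u|z-x|_2 .$$

Thus $|z-x|_2\le\sqrt{w'}(s_z+s_x)/(1-u)$. The Cauchy–Schwarz inequality in (4) proves the claim. $\square$

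## B Proofs of asymptotic properties

*Proof of Theorem 5.1:* Assume $\mu=0$. Constants in this proof may depend on the process. For a filter with $\|a\|=1$, let $Q_a$ be the distribution of $\sum_ka_kx_{t-k}$ in the doubly infinite stationary process. Its variance $v_a^2$ lies between $\min f_{\theta^0}$ and $\max f_{\theta^0}$. By A1 and Khintchine's inequality, its moment of some order $q\in(2,4)$ is bounded uniformly in $a$ and $L$. Let $\hat Q_a$ be the empirical distribution of $a*\tilde x$, and let $W$ be the quadratic Wasserstein distance. We first prove

$$\sup_{\|a\|=1}W(\hat Q_a,Q_a)=O_p(L^{-9}).\tag{9}$$

We use the following bound (Fournier and Guillin, 2015, Theorem 1). For $n'$ independent observations from a distribution on $\mathbb R$ with bounded $q$th moment, $2<q<4$, the expected value of $W^2$ between the empirical and true distributions is at most $C(n')^{-(q-2)/q}$.

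Fix $a$. Removing the centering and the circular convention changes $a*\tilde x$ by a vector whose expected squared $|\cdot|_2$ norm is $O(L^2/n)$. Next, truncate the moving average representation of $x_t$ at lag $\lceil\log^2n\rceil$. As its coefficients decay geometrically, the resulting $L^2$ error is smaller than any power of $1/n$.

The truncated filtered series splits into $O(\log^2n)$ subsequences, each consisting of at least $cn/\log^2n$ independent, identically distributed variables. The cited bound and the convexity of $W^2$ under mixing give $\mathsf EW^2(\hat Q_a,Q_a)\le Cn^{-c}$ for some $c>0$, uniformly in $a$.

The unit sphere has an $L^{-10}$-net with at most $(3L^{10})^{2L+1}=n^{o(1)}$ points, by A3. Markov's inequality and a union bound prove (9) on this net. Finally,

$$W(\hat Q_a,\hat Q_{a'})\le\sqrt{2L+1}\,s_x\|a-a'\|,\qquad W(Q_a,Q_{a'})\le C\|a-a'\|,$$

which extends (9) to the sphere.

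Write $W_a=W(\hat Q_a,Q_a)$. We have $|\|a\|_x-v_a|\le W_a$. An optimal coupling and A2 give, for every set $S$ of indices and every interval $I$,

$$|1_S\cdot(a*\tilde x)|_2\le v_a\sqrt{w(\#S/n)}+W_a,\qquad\hat Q_a(I)\le\kappa\frac{|I|+2L^{-2}}{v_a}+L^4W_a^2 .$$

In C2, only intervals with $\kappa|I|\le\|a\|_x$ need to be checked. By (9), the conditions $\|a\|_x>0$, C1, and C2 therefore hold with probability tending to one.

Polarization and (9) show that $\gamma_x(k)$ differs from the true autocovariance by $O_p(L^{-9})$, uniformly in $|k|\le2L$. Hence $\theta(x)-\theta^0=O_p(L^{-9})$ and $\max_{1\le k\le L}|\gamma_{u(x)}(k)|=O_p(L^{-9})$. This gives C3, and also $\theta(x)\in\Theta_\Lambda$ because $\Theta_\Lambda$ is open. Thus $\mathsf P(x\in\mathcal Z_n)\to1$.

If $y=x\in\mathcal Z_n$, then $\hat z=x$. At lags up to $p$, circular and ordinary sample autocovariances differ by $O_p(1/n)$. The limit distribution and Gaussian efficiency are therefore those of the ordinary Yule–Walker estimator (Brockwell and Davis, 1991, Theorem 8.1.1 and Section 8.8).

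Since $\theta(x)\to\theta^0$ in probability, Theorem 4.1 shows that 2S-MR resists every $\varepsilon<1/2$. For the converse, join the first half of a series with parameter $\theta^0$ to the second half of a series with parameter $\theta^1$. For $\varepsilon>1/2$ and large $n$, the result is a contaminated version of both. As $\sigma^1/\sigma^0$ can be arbitrarily large, no estimator resists $\varepsilon$. $\square$

*Proof of Theorem 5.2:* With probability tending to one, $x\in\mathcal Z_n$ and $\|\theta(x)-\theta^0\|\le1/L$. Take any deterministic sequence $x^{(n)}$ with these properties, and any $z^{(n)}\in\mathcal Z_n$ differing from $x^{(n)}$ in at most $2\varepsilon n$ positions. It suffices to prove that $\limsup d(\theta(z^{(n)}),\theta^0)\le b(\varepsilon)$.

By the proof of Theorem 4.1, $\theta(z^{(n)})$ eventually stays in a compact subset of $\Theta_\infty$. We may thus pass to a subsequence along which it converges to some $\theta^*\in\Theta_\infty$. Write $f=f_{\theta^0}$ and $g=f_{\theta^*}$.

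The numbers $\gamma_{z^{(n)}}(k)$ are the Fourier coefficients of a nonnegative measure $G_n$ on the circle, and these measures have bounded mass. The residual autocovariances are the Fourier coefficients of $|P_{\phi_{z^{(n)}}}|^2dG_n$. By C3, every weak limit $G$ of $G_n$ satisfies $|P_{\phi^*}|^2dG=(\sigma^*)^2d\lambda/(2\pi)$. Since $P_{\phi^*}$ has no zeros on the circle, $G$ has density $g$. Hence, $\gamma_{z^{(n)}}(k)\to\int e^{ik\lambda}g$ for every fixed $k$. In the same way, $\gamma_{x^{(n)}}(k)\to\int e^{ik\lambda}f$.

Passing to the limit in Theorem 4.2 gives, for every real even trigonometric polynomial $a(\lambda)$,

$$\Big|\int a(g-f)\Big|\le\frac{w(2\varepsilon)}{1-2\varepsilon}(s^0+s^*)\Big\{\Big(\int a^2f\Big)^{1/2}+\Big(\int a^2g\Big)^{1/2}\Big\}.$$

By uniform approximation, this also holds for the continuous even function

$$a=\frac{\sqrt g-\sqrt f}{\sqrt g+\sqrt f}.$$

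For this choice, the left-hand side equals $H^2=\int(\sqrt g-\sqrt f)^2$. Moreover, $a^2(f+g)\le(\sqrt g-\sqrt f)^2$, so the term in braces is at most $\sqrt2H$. Therefore $H\le b(\varepsilon)(s^0+s^*)$. $\square$

*Proof of Corollary 5.3:* Let $\theta,\theta'\in\Theta_\Lambda$ have spectral densities $f,g$ and distance $d<1$. We have $f\ge s^2/\Lambda$ and $g\ge s'^2/\Lambda$. Further, $|s-s'|\le d(s+s')$, so $4ss'\ge(1-d^2)(s+s')^2$. The inequality $|\log u-\log v|\le|u-v|/\sqrt{uv}$ then yields

$$\Delta:=\Big\{\int(\log\sqrt f-\log\sqrt g)^2\Big\}^{1/2}\le\frac{\sqrt\Lambda\,d(s+s')}{\sqrt{ss'}}\le\frac{2\sqrt\Lambda\,d}{\sqrt{1-d^2}}.$$

Since $\log\sigma=\int\log\sqrt f$, we get $|\log(\sigma'/\sigma)|\le\Delta$.

The function $\log P_\phi-\log P_{\phi'}$ is analytic on the closed unit disc and vanishes at zero. Its real part on the circle is $\log\sqrt g-\log\sqrt f$ minus the mean of this difference. By Parseval's identity, its $L^2$ norm is at most $\sqrt2\Delta$.

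On the circle, $|P_\phi|$ and $|P_{\phi'}|$ are at most $\sqrt\Lambda$. Using $|e^u-e^v|\le\max(|e^u|,|e^v|)\,|u-v|$ for complex $u,v$, we obtain $\|\phi-\phi'\|\le\sqrt{2\Lambda}\,\Delta$. Both claims now follow from Theorem 5.2 and $b(\varepsilon)\le1/2$. $\square$

*Proof of Theorem 5.4:* (i) The upper bound is Theorem 5.2 with (5). For the lower bound, let $x_t$ be independent standard normal variables and let $x'_t=x_t+T\xi_t$. Here the $\xi_t$ are independent of each other and of $x$, equal $\pm1$ with probability $\varepsilon/4$ each, and are zero otherwise. Take $T=\varepsilon^{-1/\nu}$ if $\nu<\infty$ and $T=\sqrt{\log(1/\varepsilon)}$ if $\nu=\infty$.

Both series follow (1) with $\phi=0$. Their innovations belong to $\mathcal P_\nu(K)$ once $K$ exceeds a constant depending only on $\nu$. Their variances are $1$ and $1+\delta_\nu(\varepsilon)/2$, so their parameters satisfy $d(\theta,\theta')\ge\delta_\nu(\varepsilon)/10$. Moreover, $x'\in\mathcal N_\varepsilon(x)$ with probability tending to one.

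Suppose that $\hat\theta(x')$ is within distance $b\le1/3$ of both parameters. Then $\hat s\le2\min(s,s')$, and the triangle inequality for the numerator of $d$ gives $d(\theta,\theta')\le3b$. Hence, $B(\varepsilon)\ge\delta_\nu(\varepsilon)/30$ at one of the two processes.

(ii) Let $x_t$ be standard Gaussian white noise and $x'_t=\varepsilon x'_{t-1}+e_t$. Couple the two series sequentially, using a maximal coupling of their conditional distributions at each step, as in Marton (1986). Given the past, $x_t\ne x_t'$ has probability at most $\varepsilon|x'_{t-1}|/\sqrt{2\pi}$. The mean of this bound is $\varepsilon/(\pi\sqrt{1-\varepsilon^2})<\varepsilon$.

The ergodic theorem and the law of large numbers for bounded martingale differences give $\mathsf P\{x'\in\mathcal N_\varepsilon(x)\}\to1$. The value $\hat\phi(x')$ is at distance at least $\varepsilon/2$ from one of the two coefficient vectors. The two probabilities in the statement therefore sum to at least $1-o(1)$. $\square$

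## C Proof of the finite-sample bound

*Proof of Theorem 6.1:* By rescaling and shifting, assume $M=1$ and $\mu=0$. We may also assume $n\ge3p^{\nu+1}$, since otherwise the claim is void for $C\ge3$. Constants $C$ depend only on $\nu,K,m$.

We begin with the properties of $N$. For $\tau\in(0,1)$, the binary form

$$\tau^{1-\nu}u^\nu+(1-\tau)^{1-\nu}v^\nu-(u+v)^\nu$$

is nonnegative by convexity. Every nonnegative binary form is a sum of squares. Substituting linear forms in $a$ for $u$ and $v$, applying $\ell$, averaging over $t$, and optimizing $\tau$ proves the triangle inequality for $N$. The same argument shows that $u\mapsto\ell(u^\nu)$ is convex on linear forms.

Evaluation at a unit vector belongs to $\mathcal L$, so that

$$|a*v|_\nu\le N(v)\|a\|.\tag{10}$$

The matrix $\ell\{a^{\otimes\nu/2}(a^{\otimes\nu/2})^\top\}$ is positive semidefinite with trace one. Thus, for any tensor $T$ with Frobenius norm $\|T\|_F$,

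$$|\ell(\langle T,a^{\otimes\nu}\rangle)|\le\|T\|_F.\tag{11}$$

Next, we show that $x$ is feasible in (6) with high probability. Write $x_t=\sum_j\psi_je_{t-j}$, with $\psi_j=0$ for $j<0$, and $\sum_ka_kx_{-k}=\sum_jb_je_j$. The $b_j$ are linear forms in $a$, and $\sigma^2\sum_jb_j^2\le\|a\|^2$ because $f_{\theta^0}\le1$. It follows that $\|a\|^\nu-(\sigma^2\sum_jb_j^2)^{\nu/2}$ is a sum of squares.

By Jensen's inequality, replacing each $e_j$ by its symmetrization $e_j-e_j'$ can only increase $\mathsf E\,\ell\{(\sum_jb_je_j)^\nu\}$. After this replacement, the expectation contains only the squares $\prod_jb_j^{2i_j}$ with $\sum_j i_j=\nu/2$. Their coefficients are nonnegative and at most

$$(2K\sigma)^\nu\frac{\nu!}{\prod_j(2i_j)!}\le(2K\sigma)^\nu\nu^{\nu/2}\frac{(\nu/2)!}{\prod_ji_j!}.$$

Hence, for every $\ell\in\mathcal L$,

$$\mathsf E\,\ell\Big\{\Big(\sum_ka_kx_{-k}\Big)^\nu\Big\}\le(2K\sqrt\nu)^\nu.\tag{12}$$

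Since $m\le\sigma^2\le1$, we have $m\le|P_{\phi^0}|^2\le1/m$ on the circle. Parseval's identity for $1/P_{\phi^0}$ and for its derivative gives $\sum_j(1+j^2/p^2)\psi_j^2\le C$. By the Cauchy–Schwarz inequality, $\Psi:=\sum_j|\psi_j|\le C\sqrt p$.

Fix lags $k_1,\dots,k_\nu\in[-p,p]$ and consider the sum $\sum_{t=1}^n\prod_ix_{t-k_i}$ in the doubly infinite process. By Hölder's inequality, resampling one innovation $e_j$ changes this sum in $L^2$ by at most $Cd_j$, where $d_j=\sum_{i,t}|\psi_{t-k_i-j}|$. We have $d_j\le\nu\Psi$ and $\sum_jd_j\le\nu n\Psi$. The Efron–Stein inequality thus bounds the variance of the corresponding average by $C\Psi^2/n\le Cp/n$.

The circular convention alters at most $2p$ summands and changes the average by at most $Cp/n$ in $L^2$. Summing over the $(2p+1)^\nu$ choices of lags, the sample and population moment tensors satisfy

$$\mathsf E\|\hat T-T\|_F^2\le Cp^{\nu+1}/n.$$

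Also, $\mathsf E\bar x^2\le1/n$. With probability at least $1-Cp^{\nu+1}/n$, we therefore have $\|\hat T-T\|_F\le1$ and $|\bar x|\sqrt{2p+1}\le1$. On this event, (11) and (12) give

$$N(\tilde x)\le N(x)+|\bar x|\sqrt{2p+1}\le2K\sqrt\nu+2\le R .$$

Now let $z=\hat z$, $S=\{t:y_t\ne x_t\}$, and $v=\tilde z-\tilde x$. By (10), $|v|_\nu\le2R$. The inequality $|y-z|_1\le|y-x|_1$ implies $|1_{S^c}(z-x)|_1\le|1_S(z-x)|_1$. Consequently,

$$|z-x|_1\le2|1_S(z-x)|_1\le4R\varepsilon^{1-1/\nu}+2\varepsilon|\bar z-\bar x| .$$

Since $|\bar z-\bar x|\le|z-x|_1$ and $\varepsilon\le1/4$, we get $|v|_1\le2|z-x|_1\le16R\varepsilon^{1-1/\nu}$. Interpolation yields

$$|v|_{\nu/(\nu-1)}\le|v|_1^{(\nu-2)/(\nu-1)}|v|_\nu^{1/(\nu-1)}\le16R\varepsilon^{1-2/\nu}.$$

As in the proof of Theorem 4.2, the left-hand side of (4) equals $n^{-1}v^\top\{a*(\tilde z+\tilde x)\}$. Choose the symmetric unit vector $a$ proportional to $(\gamma_z(k)-\gamma_x(k))_{|k|\le p}$. Hölder's inequality and (10) give

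$$\|\gamma_z-\gamma_x\|\le32R^2\varepsilon^{1-2/\nu},\tag{13}$$

where norms of autocovariances are Euclidean norms over $|k|\le p$.

Let $\gamma$ denote the true autocovariances. The sum $\sum_{t=1}^nx_tx_{t+k}$ in the doubly infinite process is a quadratic form in the variables $e_j/\sigma$. Its matrix has Frobenius norm at most $\sqrt n$, because $f_{\theta^0}\le1$. Its variance is therefore at most $Cn$. Centering and the circular convention add at most $Cp/n$ in $L^2$ to the error of each sample autocovariance. As $n\ge p^2$, we obtain $\mathsf E\|\gamma_x-\gamma\|^2\le Cp/n$. With probability at least $1-\alpha$,

$$\|\gamma_x-\gamma\|\le C\sqrt{p/(\alpha n)}.\tag{14}$$

Finally, write $Y(\phi,\gamma)=(\gamma(k)-\sum_j\phi_j\gamma(k-j))_{k=1}^p$. For every $\phi$ feasible in (7), Parseval's identity gives

$$\|Y(\phi,\gamma_z)-Y(\phi,\gamma)\|\le m^{-1/2}\|\gamma_z-\gamma\| .$$

The true $\phi^0$ is feasible and $Y(\phi^0,\gamma)=0$. Moreover, $Y(\hat\phi,\gamma)=\Gamma_p(\phi^0-\hat\phi)$, and the eigenvalues of $\Gamma_p$ are at least $m$. The minimizing property of $\hat\phi$ thus implies

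$$m\|\hat\phi-\phi^0\|\le\|Y(\hat\phi,\gamma)\|\le2m^{-1/2}\|\gamma_z-\gamma\| .$$

Combining this with (13) and (14) completes the proof. $\square$
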